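# Efficient Quantum Inductive Inference Is Equivalent to Distinguishing Simple States from Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiroka, Hsieh, and Shirakawa [2026] extended Solomonoff induction to entangled quantum sources, using a computationally unbounded learner. We determine when such a learner can be efficient, in the model of polynomial-size circuits with quantum advice.

Our main theorem concerns the worst case. A single efficient learner predicts *every* efficiently generated quantum source if and only if efficient measurements distinguish simple states of deficient rank from the maximally mixed state. The learner needs $s\cdot\mathrm{poly}(n,\epsilon^{-1},\delta^{-1})$ rounds, where $s$ is the description length of the source and $n$ is the register size. In particular, it exists if time-bounded quantum Kolmogorov complexity is easy on average in a one-sided sense. This is a non-uniform quantum counterpart of a theorem of Hirahara and Nanashima [STOC 2026].

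We also characterize the average case. Efficient inference is impossible if infinitely-often EFI pairs exist. Otherwise it is possible with essentially the information-theoretic number of rounds. Hence the open question of whether hardness of quantum inference implies one-way puzzles is, in this model, exactly the question of whether EFI pairs imply one-way puzzles.

Both results rest on a new implementation of Petz recovery. It uses only observables that upper bound conditional entropy, and its overhead is independent of the dimension and spectrum of the state.

## 1 Introduction

Predicting a sequence looks much harder than noticing that it is not random. For classical data the two tasks are nevertheless closely tied. Yao [Yao82] turned any distinguisher into a next-bit predictor with a small advantage. Hirahara and Nanashima [HN26] went much further. They showed that if time-bounded Kolmogorov complexity is easy on average, then Solomonoff induction [Sol64] can be carried out in polynomial time on every efficiently generated source.

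Hiroka, Hsieh, and Shirakawa [HHS26] formulated induction for quantum sources. An unknown $s$-bit program specifies an entangled state of $m$ registers. A learner holding the first $i-1$ registers must output a state close to that of the first $i$. They showed that $m=O(s\epsilon^{-2}\delta^{-1})$ rounds give error $\epsilon$ on all but a $\delta$ fraction of the rounds. Their learner applies a Petz map for the mixture of all sources, with no bound on its running time. They also proved that one-way puzzles make the task hard on average, and asked about the converse. Their work gives no condition under which the fully quantum task is easy.

The classical methods do not supply one. They read the past many times and estimate the probabilities of candidate continuations. A quantum learner has one copy of the past, must return it, and must entangle it with a new register. A distinguisher, by contrast, outputs one bit and may destroy its input. This leads to our question:

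> *Does the ability to tell simple quantum states from noise already give the ability to predict every efficiently generated quantum source?*

We show that it does, and that the converse holds as well.

### 1.1 Our Results

Throughout, *efficient* means computable by polynomial-size quantum circuits with quantum advice. The advice depends on the public parameters and not on the source.

**Worst-case inference.** A *universal distinguisher* is an efficient single-copy measurement. It must separate the maximally mixed state from every efficiently generated state that has a short description and nearly lies in an exponentially small fraction of the space (Definition 3.5).

**Theorem 1.1 (Restated in Theorem 6.1).** *Universal quantum inductive inference has efficient learners with round complexity $s\cdot\mathrm{poly}(n,\epsilon^{-1},\delta^{-1})$ if and only if universal distinguishers exist.*

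The size of the learner is polynomial in $s$, and it succeeds on each of the exponentially many sources. The number of rounds does not depend on the running time of the source.

A natural sufficient condition involves only pure states. It asks for a measurement that accepts every pure state of slightly less than maximal time-bounded description length, and rejects a random state.

**Theorem 1.2 (Restated in Theorem 6.2).** *If time-bounded quantum Kolmogorov complexity is easy on average (Definition 3.6), then an efficient learner has error greater than $\epsilon$ in at most $s\cdot\mathrm{poly}(n/\epsilon)$ rounds in expectation, on every source.*

**Average-case inference.** EFI pairs are efficiently preparable states that are statistically far and computationally indistinguishable. They are equivalent to quantum commitments [BCQ23].

**Theorem 1.3 (Restated in Theorem 7.1).** *If infinitely-often EFI pairs exist, no efficient learner solves average-case universal quantum inductive inference with polynomial round complexity. If they do not exist, efficient learners solve it with round complexity $O((s+g(\lambda))\epsilon^{-2}\delta^{-1})$ for every $g=\omega(1)$.*

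Up to $g$, this matches the information-theoretic bound of [HHS26]. The hardness reduction is uniform, so it also strengthens their hardness theorem in its original model. Consequently the converse they asked for would derive one-way puzzles from EFI pairs. That implication is open, and there is an oracle barrier for a class of reductions [Man26].

**Recovery from entropy estimates.** Our main tool is Theorem 4.1. Suppose certain observables never underestimate conditional entropy. We compile them into one channel that recovers every state on which their estimates are nearly tight. The compiler needs no description, copy, or purification of that state.

**Limitations.** Our learners are non-uniform and may depend on $m$. Theorems 1.1 and 1.2 differ from the information-theoretic result of [HHS26] in two further ways. Their round bounds depend polynomially on $n$, and the description of any measurements counts toward $s$. Theorem 1.3 has neither of these two restrictions. We do not know how to remove the advice.

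### 1.2 Related Works

**Learning from meta-complexity.** Carmosino, Impagliazzo, Kabanets, and Kolokolova [CIKK16] derived learning algorithms from natural proofs. Average-case classical induction is easy when one-way functions do not exist [IL90, HN23]. The closest predecessor of Theorem 1.2 is [HN26], whose learner is uniform but handles only classical sequences.

**Quantum cryptography and learning.** Hardness of preparing a conditional state from a classical input implies commitments [QRZ25, KT25]. Hardness of i.i.d. mixed-state learning is related to one-way state generators [CL26]. EFI pairs have a meta-complexity characterization [CCC+26, Bat26], and [CCC+26] asks which learning tasks become easy in their absence. Theorem 1.3 gives one answer.

**Pseudoentropy.** Section 5 combines known ideas. These are minimax arguments for pseudoentropy [BSW03, VZ12, CCL+17] and column-wise extraction [HRV10]. Quantum extraction with a masked purification appears in [CCC+26], and Batra [Bat26] uses a column-wise version. The step from these tools to a quantum channel is new.

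**Petz recovery.** The algorithm of [GLM+22] needs block encodings of the reference state. Its cost grows with inverse eigenvalues, which can be exponentially large here. We use filtered Fourier transforms of operators, as in [CKBG23], and we extend the interpolation argument of [JRSWW18] to a sequence of recovery maps.

## 2 Technical Overview

### 2.1 From Distinguishers to Scores

Call an observable $G$ a *score* if $\mathrm{Tr}\,G\sigma\ge H(C|B)_\sigma$ for every state $\sigma$. Its *regret* on $\sigma$ is the difference of the two sides. The log-loss of a classical predictor is an example.

By duality, if every efficient score is large on a state, then that state is indistinguishable from one of large conditional entropy. If this happened for too many registers of a source, we could turn many copies of it into a low-rank state that looks maximally mixed. A universal distinguisher excludes this. The argument works for every prior on sources, even one that is hard to sample. A second minimax argument therefore gives scores of small total regret on all sources at once.

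### 2.2 From Scores to Channels

Classically, one exponentiates the log-loss and samples. The quantum score $\log\rho_B-\log\rho_{BA}$ gives no comparable access to the Petz operator $\rho_{BA}^{1/2}\rho_B^{-1/2}$, because the two states do not commute.

Instead, we pass the next qubit $A$ through an erasure channel whose two flag states are slightly non-orthogonal. Up to normalization, the result is
$$\begin{pmatrix}\rho_{BA}&\beta\rho_{BA}\\ \beta\rho_{BA}&e^v\rho_B\otimes I\end{pmatrix}.$$
To first order in $\beta$, the off-diagonal block of its logarithm is a Kraus operator of an averaged Petz map, indexed by $v$. This block is visible in the optimal score of the modified source.

We show that any score of small regret, once truncated, acts on the state almost as the optimal score does. We then assemble the off-diagonal blocks into a Hamiltonian whose evolution creates the next qubit.

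### 2.3 From Learners to Distinguishers

A learner is allowed to discard the past and prepare a new one, so accuracy alone need not reveal anything about its input. We prevent this with a one-time authentication code whose short key is hidden in the source program. An accurate learner must then continue the message it actually received. This gives the converse in Theorem 1.1 and the hardness in Theorem 1.3.

## 3 Preliminaries

### 3.1 Basic Notations

Logarithms and entropies are in base two, except for $\ln$. We write $H$ for von Neumann entropy, $D$ for relative entropy, $\mathrm{TD}$ for trace distance, and $\mathsf{MM}$ for a maximally mixed state. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.

We use the following standard facts. The logarithm is operator monotone. Every $\chi_{BC}\ge0$ satisfies $\chi\le\dim(C)\,\chi_B\otimes I$. The function $H(C|B)$ is concave and has absolute value at most $\log\dim C$. On a pure state of $BCE$ it equals $-H(C|E)$.

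### 3.2 Quantum Information

**Definition 3.1 (Scores).** A Hermitian operator $G$ on $BC$ is a *score for $C|B$* if, for every state $\sigma$,
$$\mathrm{reg}(G,\sigma):=\mathrm{Tr}\,G\sigma-H(C|B)_\sigma\ge0 .$$
For a state on more registers, the regret refers to its marginal.

For $\omega>0$, the operator $G_\omega:=\log\omega_B-\log\omega$ is a score, since data processing gives
$$\mathrm{reg}(G_\omega,\sigma)=D(\sigma\|\omega)-D(\sigma_B\|\omega_B)\ge0.\tag{1}$$
If $\sigma=\mathbb E_h\sigma^h$ and $h$ is stored classically in $B$, then
$$\mathrm{reg}(G,\sigma)=\mathbb E_h\,\mathrm{reg}(G,\sigma^h).\tag{2}$$

Index the Pauli operators $P_w$ on $q$ qubits by $w\in\mathbb F_{2^{2q}}$. For $0\le\ell\le2q$, view $\{0,1\}^\ell$ as a subspace of this field. Define the *twirl*
$$\mathrm{Tw}_\ell(\rho):=\mathbb E_{z\in\mathbb F_{2^{2q}},\,y\in\{0,1\}^\ell}\ |z\rangle\langle z|\otimes P_{zy}\rho P_{zy}^\dagger .$$
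It outputs $3q$ qubits. The next lemma is a form of entropically secure encryption [DD10].

**Lemma 3.2.** *Let $C$ have $n$ qubits, let $\sigma$ be a state on $BC$, and let $0<\gamma\le1$. If $\ell\ge\min\{2Ln,\ L(n-H(C|B)_\sigma+\gamma)\}$, then twirling $C^L$ in $\sigma^{\otimes L}$ gives a state within trace distance $O(2^{-\Omega(\gamma^2L/n^2)})$ of $\sigma_B^{\otimes L}\otimes\mathsf{MM}$.*

*Proof.* Put $q=Ln$. If $\ell=2q$, the twirl is completely depolarizing unless $z=0$.

Otherwise, consider a subnormalized state $\rho\le2^{-k}\nu\otimes I$, where $\nu$ is a state of $B^L$. Then $\|\nu^{-1/4}\rho\nu^{-1/4}\|_2^2\le2^{-k}$. For fixed $z$, averaging over $y$ either keeps or deletes each Pauli component on $C^L$. A non-identity component is kept with probability $2^{-\ell}$, because $zy$ is uniform for each $y\ne0$. Hölder's inequality gives $\|Y\|_1\le2^{q/2}\|\nu^{-1/4}Y\nu^{-1/4}\|_2$. Hence the trace-norm error for $\rho$ is at most $2^{(q-\ell-k)/2}$.

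By the asymptotic equipartition property [TCR09, Theorem 9], $\sigma^{\otimes L}$ is $O(2^{-\Omega(\gamma^2L/n^2)})$-close to such a $\rho$ with $k=L(H(C|B)_\sigma-\gamma/2)$. ∎

### 3.3 Efficient Observables

Circuits use Clifford and $T$ gates and may discard qubits. Except for circuits printed by programs, they may also use a mixed advice state. Size counts gates and qubits. By means of a universal circuit, any random choice among circuits of size $S$ has size $\mathrm{poly}(S)$.

A circuit with output $\pm1$ *measures* $E$ if its mean output on every input $\sigma$ is $\mathrm{Tr}\,E\sigma$. An observable $G$ has *cost* $S$ if a circuit of size at most $S$ measures $G/S$.

**Lemma 3.3.** *(a) A real linear combination of observables of cost $S$, with coefficients of total absolute value $c$, has cost $\mathrm{poly}(S,c)$.*

*(b) If $G$ has cost $S$, then controlled-$e^{ixG}$ can be implemented to diamond distance $\zeta$ in size $\mathrm{poly}(S,|x|,1/\zeta)$.*

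*Proof.* For (a), measure a randomly chosen term. For (b), we follow [LMR14]. Write the circuit as a unitary $U$ followed by a measurement of a Pauli $Z$. Let $\alpha$ be the state of its advice and ancillas. Apply controlled-$U^\dagger e^{i\eta Z}U$ with a fresh copy of $\alpha$, and discard that copy. Expanding in $\eta$ shows that this is controlled-$e^{i\eta G/S}$ up to $O(\eta^2)$. Repeat $xS/\eta$ times. ∎

We treat constant-size isometries as exact gates when computing costs. Their compilation error can be made exponentially small, and an operator within $\zeta$ of a score becomes a score after adding $\zeta I$.

### 3.4 Inference and Cryptography

Programs run on a fixed efficient universal machine. Let $\mathcal C_N[s,t]$ be the set of $N$-qubit states whose preparation circuit is printed within $t$ steps by a program of at most $s$ bits. We assume $1\le s\le t$.

An *instance* consists of a source in $\mathcal C_{nm}[s,t]$ on $n$-qubit registers $\mathsf R_1,\dots,\mathsf R_m$, and an instrument $\mathcal I_i$ for each $\mathsf R_i$, given as a circuit. The instrument leaves a state in $\mathsf R_i$ and writes a classical outcome $x_i$ to $\mathsf X_i$. It may be the identity.

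At round $i$, a learner receives $\mathcal I_{\le i}$, $x_{<i}$, and the post-measurement registers $\mathsf R_{<i}$. Its *error* is the trace distance from its output to the post-measurement state of $\mathsf R_{\le i}\mathsf X_i$ conditioned on $x_{<i}$.

**Definition 3.4 (Efficient inference, adapted from [HHS26]).**

- *Worst case.* For all $n,s,t,\epsilon,\delta$ and $m\ge r(n,s,\epsilon^{-1},\delta^{-1})$, there is a learner of size $\mathrm{poly}(n,m,t,\epsilon^{-1},\delta^{-1})$ with the following property. On every instance with $n$-bit outcomes whose source and instruments are printed by one $s$-bit program in $t$ steps, its error is at most $\epsilon$ with probability at least $1-\delta$. The probability is over uniform $i\in[m]$ and $x_{<i}$.
- *Average case.* For all polynomials $n,m,s,t,t',p,q$ in $\lambda$ with $m\ge r(\lambda,s,p,q)$, there is a learner of size $\mathrm{poly}(\lambda)$ with the following property. Let $\mathcal G$ be any $t'$-time quantum algorithm that samples a source program $T$ and instruments. For all large $\lambda$, the error is at most $1/p$ with probability at least $1-1/q$, now also over $\mathcal G$.

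In both cases $r$ is the *round complexity*.

**Definition 3.5 (Universal distinguishers).** An $N$-qubit state is *$\eta$-deficient* if it has weight at least $0.999$ on a subspace of dimension at most $2^{(1-\eta)N}$. *Universal distinguishers exist* if there is a constant $c$ such that, whenever $\eta\le1/2$, $N\le t$, and $s+\log t\le\eta^cN$, some circuit $\mathcal D$ of size $\mathrm{poly}(t)$ satisfies
$$\Pr[\mathcal D(\rho)=1]-\Pr[\mathcal D(\mathsf{MM})=1]\ge1/4\quad\text{for all $\eta$-deficient }\rho\in\mathcal C_N[s,t].$$

**Definition 3.6.** *Time-bounded quantum Kolmogorov complexity is easy on average* if the following holds for all large $N$ and all $t\ge N$. Given one copy, some circuit of size $\mathrm{poly}(t)$ accepts every pure state in $\mathcal C_N[N-\sqrt N,t]$ with probability at least $2/3$. It accepts a Haar-random state, equivalently $\mathsf{MM}$, with probability at most $1/3$.

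**Definition 3.7 (Infinitely-often EFI pairs [BCQ23]).** Such a pair consists of states $\xi_0,\xi_1$ that are preparable in uniform time $\mathrm{poly}(\lambda)$ and have trace distance $1-\mathrm{negl}(\lambda)$. For every polynomial $p$, every polynomial-size distinguisher must have advantage at most $1/p(\lambda)$ for infinitely many $\lambda$.

## 4 Recovery Channels from Scores

Let $A$ be a qubit, let $\rho>0$ be a state on $BA$, and put $\sigma=\rho_B\otimes I_A$. The rotated Petz map is
$$\mathcal R^\tau_\rho(Y):=K(\tau)(Y\otimes I_A)K(\tau)^\dagger,\qquad K(\tau):=\rho^{1/2+i\tau}\sigma^{-1/2-i\tau}.$$
It is a channel that sends $\rho_B$ to $\rho$. Since $\rho\le2\sigma$, we have $\|K(\tau)\|\le\sqrt2$.

A *$Q$-filter* is a function $a$ that is analytic on the strip $|\mathrm{Im}\,\tau|\le1/4$, satisfies $|a(\tau)|\le Qe^{-3\pi|\mathrm{Re}\,\tau|}$ there, and has $\int_{\mathbb R}|a|^2=1$. For example, $a\propto\cosh^{-3}(\pi\tau)$ is an $O(1)$-filter. Write $\mathcal R^{[a]}_\rho:=\int|a(\tau)|^2\mathcal R_\rho^\tau\,d\tau$.

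**Theorem 4.1.** *Given $0<\epsilon<1/2$ and $Q\ge1$, one can compute in time $\mathrm{poly}(Q/\epsilon)$ a number $\theta\ge1/\mathrm{poly}(Q/\epsilon)$ and a list of channels $\mathcal N_v$ from a qubit $A$ to two qubits $C$, with the following property.*

*Let $B$ be any register, let $G_v$ be scores for $C|B$ of cost $S$, and let $a$ be a $Q$-filter. There is a circuit $\mathcal R:B\to BA$ of size $\mathrm{poly}(S,Q/\epsilon)$ such that every state $\varrho$ on $BA$ with*
$$\mathrm{reg}(G_v,\mathcal N_v(\varrho))<\theta^2\quad\text{for all }v$$
*satisfies the following.*

1. *$\mathrm{TD}(\mathcal R(\varrho_B),\varrho)\le2\epsilon$.*
2. *If $\varrho_B>0$, then $\mathcal R$ and $\mathcal R^{[a]}_\rho$ have $\epsilon$-close outputs on every extension of $\varrho_B$, where $\rho=(1-\epsilon)\varrho+\epsilon\varrho_B\otimes I/2$.*

### 4.1 Stability of Scores

A score of small regret may have a very large norm. The following lemma has no dependence on that norm. This is what keeps our round complexity independent of $t$.

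**Lemma 4.2.** *Let $C$ have two qubits, and let $\omega>0$ be a state with $\omega\ge\kappa\,\omega_B\otimes I_C$. If $G$ is a score with $\mathrm{reg}(G,\omega)\le\theta^2\le1/4$, then*
$$\big\|\big(\theta^{-1}\sin(\theta G)-G_\omega\big)\omega^{1/2}\big\|_2=O\big(\sqrt{\theta/\kappa}\,\log(1/\theta)\big).$$

*Proof.* We compare both scores with a bounded score on the purifying side. Let $\psi$ be a purification of $\omega$ on $BCE$ with $\psi_E>0$. Put
$$\nu=\psi_{CE}+\theta^2I_C\otimes\psi_E,\qquad F=\log\nu_E-\log\nu .$$
By (1), $F$ is a score for $C|E$. We have $\nu_E=(1+4\theta^2)\psi_E$ and $\theta^2I\otimes\psi_E\le\nu\le5I\otimes\psi_E$, so $\Lambda:=\|F\|=O(\log(1/\theta))$. Since $\nu\ge\psi_{CE}$,
$$\langle\psi,F\psi\rangle\le H(C|E)_\psi+6\theta^2 .$$

On every pure state of $BCE$, the two conditional entropies sum to zero. Therefore
$$P:=G+F\ge0,\qquad P_0:=G_\omega+F\ge0 .$$
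(The second inequality is the operator weak monotonicity of [LKH23].) Moreover, $\langle\psi,P\psi\rangle\le7\theta^2$ and $\langle\psi,P_0\psi\rangle\le6\theta^2$.

Let $R=\mathrm{sinc}(\theta G)$, where $\mathrm{sinc}\,x=(\sin x)/x$. Then $RG=\theta^{-1}\sin(\theta G)$ and
$$(RG-G_\omega)\psi=RP\psi-P_0\psi+(I-R)F\psi .$$
The first two terms satisfy
$$\|RP\psi\|^2\le\|RPR\|\,\langle\psi,P\psi\rangle\le7\theta^2(\theta^{-1}+\Lambda),$$
$$\|P_0\psi\|^2\le6\theta^2\|P_0\|\le6\theta^2(\Lambda+2+\log\kappa^{-1}).$$

For the third term, let $\chi$ be the marginal of the vector $F\psi$ on $BC$. As $F$ does not act on $B$, we have $\chi_B\le\Lambda^2\omega_B$. Hence $\chi\le4\Lambda^2\omega/\kappa$. We also have $(1-\mathrm{sinc}\,x)^2\le|x|$, and $|G|\le G+4$ because $G\ge-2$. Thus
$$\|(I-R)F\psi\|^2\le\frac{4\Lambda^2\theta}{\kappa}\,\mathrm{Tr}\,\omega(G+4)\le\frac{28\Lambda^2\theta}{\kappa}.$$
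The three bounds prove the lemma. ∎

### 4.2 Proof of Theorem 4.1

Item 1 follows from item 2 by continuity in $\varrho$, so assume $\varrho_B>0$. Let $\psi$ purify $\varrho_B$. It suffices to prove item 2 for $\psi$.

We first reduce the ideal channel to finitely many Kraus operators. We then find these operators inside the optimal scores, replace those by the given scores, and implement the result. In this proof, "polynomial" means polynomial in $Q/\epsilon$. No parameter depends on $B$ or $\varrho$.

**Step 1: A finite Kraus family.** For an operator $K$ on $BA$, define $\underline K:=K(|00\rangle+|11\rangle)_{AA'}$, a map from $B$ to $BAA'$. Then $\underline K^\dagger\underline{K'}=\mathrm{Tr}_A(K^\dagger K')$ and $\|\underline K\psi\|=\|K\sigma^{1/2}\|_2$. Put
$$K_w:=\frac1{\sqrt{2\pi}}\int a(\tau)e^{-iw\tau}K(\tau)\,d\tau .$$
By Plancherel's theorem, $V:=\int|w\rangle\otimes\underline{K_w}\,dw$ is an isometric dilation of $\mathcal R^{[a]}_\rho$, with environment $L^2(\mathbb R)\otimes A'$. From the definition,
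$$\|\partial_wK_w\|=O(Q),\qquad K_w\sigma^{1/2}=\rho^{1/2}W_w\ \text{ with }\ \|W_w\|=O(Q).\tag{3}$$

Let $(p_i,e_i)$ and $(q_j,e'_j)$ be the eigenpairs of $\rho$ and $\sigma$. Let the random variable $x$ equal $p_i/q_j$ with probability $p_i|\langle e_i,e_j'\rangle|^2$. If $\hat a$ is the unitary Fourier transform of $a$, then
$$\|K_w\sigma^{1/2}\|_2^2=\mathbb E\,|\hat a(w-\ln x)|^2,\qquad\mathbb E\,x=\mathrm{Tr}\,\rho\sigma^{-1}\rho\le2,\qquad\mathbb E\,x^{-1}=2 .$$
Shifting the contour gives $|\hat a(w)|=O(Qe^{-|w|/4})$. Hence $\int e^{|w|/4}\|K_w\sigma^{1/2}\|_2^2\,dw=O(Q^2)$.

So for some $\Gamma=O(\log(Q/\epsilon))$, the restriction $V_\Gamma$ of $V$ to $|w|\le\Gamma$ satisfies $\|(V-V_\Gamma)\psi\|\le\epsilon/100$. Divide $[-\Gamma,\Gamma]$ into intervals of inverse-polynomial length $\eta$, and replace $K_w$ on each by its value at the midpoint. By (3), the resulting map $\hat V$ is within $\epsilon/100$ of $V_\Gamma$ in operator norm. Identifying step functions with vectors, $\hat V=\sqrt\eta\sum_w|w\rangle\otimes\underline{K_w}$.

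Since $V_\Gamma^\dagger V_\Gamma=V^\dagger V_\Gamma$, the vector $\phi:=\hat V\psi$ satisfies
$$\|\phi-V\psi\|\le\epsilon/50,\qquad\|\hat V^\dagger\phi-\psi\|\le\epsilon/25.\tag{4}$$

**Step 2: Resolvent integrals.** Define
$$Z_v:=e^{v/2}\int_0^\infty(\rho+u)^{-1}\rho\,(e^v\sigma+u)^{-1}du=\frac\pi2\int\frac{e^{-iv\tau}K(\tau)}{\cosh^2(\pi\tau)}\,d\tau .$$
To check the equality, take matrix elements between $e_i$ and $e'_j$. It becomes the standard Fourier integral
$$\frac{y\ln y}{y-1}=\frac\pi2\int\frac{y^{1/2+i\tau}}{\cosh^2(\pi\tau)}\,d\tau,\qquad y=\frac{p_i}{e^vq_j}.$$
In particular, $\|Z_v\|$ and $\|\partial_vZ_v\|$ are $O(1)$.

Define $f$ by $\int f(u)e^{iu\tau}du=\sqrt{2/\pi^3}\,a(\tau)\cosh^2(\pi\tau)$. Then $K_w=\int f(w-v)Z_v\,dv$. A contour shift gives $|f(u)|+|f'(u)|=O(Qe^{-|u|/4})$.

Fix an inverse-polynomial $\zeta$, to be chosen in Step 4. Truncate the last integral and take a Riemann sum. For all $|w|\le\Gamma$, this gives coefficients with
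$$\Big\|K_w-\sum_{v\in\mathcal V}c_{wv}Z_v\Big\|\le\zeta,\qquad\sum_v|c_{wv}|=O(Q).\tag{5}$$
The grid $\mathcal V$ depends only on $Q$ and $\epsilon$. It has polynomial size, and $e^{|v|}$ is polynomially bounded on it.

**Step 3: The channels.** For an operator $Y$ on $A$, let $Y'=(1-\epsilon)Y+\epsilon\,\mathrm{Tr}(Y)I/2$. The register $C$ consists of $A$ and a flag qubit. In block form with respect to the flag, set
$$\mathcal N_v(Y):=\frac1{1+2e^v}\begin{pmatrix}Y'&\beta Y'\\\beta Y'&e^v\,\mathrm{Tr}(Y)I\end{pmatrix}.$$
Choose an inverse-polynomial $\beta$ with $8\beta^2\le e^v$ and $4\beta e^{-v/2}\le\zeta$ for all $v\in\mathcal V$.

Up to normalization, $\mathcal N_v$ is the sum of two maps. One appends the vector $|0\rangle+\beta|1\rangle$ to $Y'$. The other outputs $(e^v\mathrm{Tr}(Y')I-\beta^2Y')\otimes|1\rangle\langle1|$, and is completely positive because $2\beta^2\le e^v$. So $\mathcal N_v$ is a channel.

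Let $\omega=\mathcal N_v(\varrho)$. It is proportional to $\omega_1=\omega_0+\beta X$, where
$$\omega_0=\begin{pmatrix}\rho&0\\0&e^v\sigma\end{pmatrix},\qquad X=\begin{pmatrix}0&\rho\\\rho&0\end{pmatrix}.$$
From $\rho\le2\sigma$ we get $\|\omega_0^{-1/2}X\omega_0^{-1/2}\|^2\le2e^{-v}$. Hence $\omega_1\ge\omega_0/2$ and $X\omega_0^{-1}X\le2e^{-v}\omega_0$. As $\rho\ge\epsilon\sigma/2$, we also obtain $\omega\ge\kappa\,\varrho_B\otimes I_C$ for an inverse-polynomial $\kappa$.

With $R_u=(\omega_0+u)^{-1}$, the resolvent identity gives
$$\ln\omega_1-\ln\omega_0=\beta\int_0^\infty R_uXR_u\,du-\beta^2\int_0^\infty R_uX(\omega_1+u)^{-1}XR_u\,du .$$
The last integral lies between $0$ and $4e^{-v}\int R_u\omega_0R_u\,du=4e^{-v}I$. Both $\ln\omega_0$ and $\ln\omega_B$ are block diagonal. Taking the upper-right block therefore yields
$$\big\|Z_v+\beta^{-1}e^{v/2}(\ln2)\langle0|G_\omega|1\rangle\big\|\le4\beta e^{-v/2}\le\zeta.\tag{6}$$

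**Step 4: Substituting the given scores.** Define
$$\tilde Z_v:=-\frac{e^{v/2}\ln2}{\beta\theta}\langle0|\sin(\theta G_v)|1\rangle,\qquad\tilde K_w:=\sum_vc_{wv}\tilde Z_v,\qquad\tilde V:=\sqrt\eta\sum_w|w\rangle\otimes\underline{\tilde K_w}.$$
These operators do not depend on $\varrho$.

Write $\|Y\|_\sigma:=\max\{\|Y\sigma^{1/2}\|_2,\|Y^\dagger\sigma^{1/2}\|_2\}\le\sqrt2\|Y\|$. The error operator in Lemma 4.2 is Hermitian, and $\omega\ge\kappa\,\varrho_B\otimes I_C$. So its upper-right block has $\|\cdot\|_\sigma$-norm $O(\kappa^{-1}\sqrt\theta\log(1/\theta))$.

For a sufficiently small inverse-polynomial $\theta$, (6) now gives $\|\tilde Z_v-Z_v\|_\sigma\le2\zeta$. By (5), $\|\tilde K_w-K_w\|_\sigma=O(Q\zeta)$. Using (3) and $\rho\le2\sigma$, we get
$$\|(\tilde V-\hat V)\psi\|=O(Q\zeta\sqrt\Gamma),$$
$$\|(\tilde V-\hat V)^\dagger\phi\|\le\eta\sum_w\big\|\mathrm{Tr}_A\big[(\tilde K_w-K_w)^\dagger\rho^{1/2}W_w\big]\big\|_2=O(Q^2\zeta\Gamma).$$
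Choose $\zeta$ so that both are at most $\epsilon/100$. Together with (4),
$$\|\tilde V\psi-\phi\|\le\epsilon/20,\qquad\|\tilde V^\dagger\phi-\psi\|\le\epsilon/20.\tag{7}$$

**Step 5: The circuit.** On the direct sum of the domain and codomain of $\tilde V$, let
$$\mathcal H:=\begin{pmatrix}0&\tilde V^\dagger\\\tilde V&0\end{pmatrix}.$$
This space is $B$ tensored with an ancilla of polynomial dimension. By (7), the curve $\chi(x)=(\cos x)\psi\oplus(-i\sin x)\phi$ satisfies $\|i\chi'-\mathcal H\chi\|\le\epsilon/20$. Integrating,
$$\big\|e^{-i\pi\mathcal H/2}(\psi\oplus0)-0\oplus(-i\phi)\big\|\le\pi\epsilon/40 .$$
The channel $\mathcal R$ applies this unitary and discards everything except $BA$. By (4), its output on $\psi$ is within $\epsilon/10$ of that of $\mathcal R_\rho^{[a]}$.

It remains to bound the size. The operator $\mathcal H$ is a real linear combination, with polynomial total weight, of operators $P\otimes\langle e|\sin(\theta G_v)|e\rangle$. Here $P$ is a Pauli operator on the ancilla and $|e\rangle$ is a Pauli eigenstate of $C$.

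By Lemma 3.3(b), a Hadamard test measures each such operator to any inverse-polynomial accuracy. By Lemma 3.3(a), $\mathcal H$ is within $\epsilon/10$ of an observable of cost $\mathrm{poly}(S,Q/\epsilon)$. A second use of Lemma 3.3(b) implements the evolution, with total error below $\epsilon$. ∎

## 5 Scores from Distinguishers

Let $C_1,\dots,C_k$ be registers of $n_1,\dots,n_k$ qubits, and put $M=\sum_jn_j$. On $L$ copies of these registers, let $\mathrm{Tw}_{\vec\ell}$ apply $\mathrm{Tw}_{\ell_j}$ to $C_j^L$ for every $j$. Its output has $3LM$ qubits.

**Theorem 5.1.** *Let $\mathcal F$ be a finite set of states on $C_1\cdots C_k$. Let $\Delta\ge0$, $\alpha,\gamma\in(0,1]$, and $L\ge c_0(kM/\gamma)^2\log(2k/\alpha)$, where $c_0$ is an absolute constant. Suppose that for every distribution of $\omega\in\mathcal F$ and every $\vec\ell$ with*
$$\sum_j\ell_j\le L\big(M-\mathbb E\,H(\omega)-\Delta\big),\tag{8}$$
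*some circuit of size $S$ distinguishes $\mathrm{Tw}_{\vec\ell}\big((\mathbb E\,\omega)^{\otimes L}\big)$ from $\mathsf{MM}$ with advantage at least $\alpha$.*

*Then there are scores $G_j$ for $C_j|C_{<j}$, of cost $\mathrm{poly}(S,L,1/\alpha)$, such that*
$$\sum_j\mathrm{reg}(G_j,\omega)\le\Delta+\gamma\quad\text{for every }\omega\in\mathcal F .$$

*Proof.* We first treat one distribution on $\mathcal F$. Let $\mu=\mathbb E\,\omega$, and let $\mu_j$ be its marginal on $C_{\le j}$.

Let $\mathcal E_j$ be the convex hull of the observables on $C_{\le j}$ measured by circuits of size $S'$, together with their negatives. Here $S'$ is a sufficiently large polynomial in $S$ and $L$. This set is compact. Put $\|Y\|_{\mathcal E_j}=\max_{E\in\mathcal E_j}\mathrm{Tr}\,EY$ and $\Lambda=8LM/\alpha$. Define
$$\tilde H_j:=\max_\sigma\big\{H(C_j|C_{<j})_\sigma-\Lambda\|\mu_j-\sigma\|_{\mathcal E_j}\big\}\in[-n_j,n_j].$$
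A maximizer $\sigma_j$ has conditional entropy at least $\tilde H_j$, and $\|\mu_j-\sigma_j\|_{\mathcal E_j}\le2n_j/\Lambda$.

Set $\ell_j=\min\{2Ln_j,\lceil L(n_j-\tilde H_j+\gamma/2k)\rceil\}$. Let hybrid $j$ consist of the first $j$ twirled registers of $\mu^{\otimes L}$, followed by maximally mixed qubits. We pass from hybrid $j$ to hybrid $j-1$ in three steps.

1. Replace the $L$ copies of $\mu_j$ by copies of $\sigma_j$, one at a time. The other copies can be supplied as advice. So the acceptance probability of a circuit of size $S$ changes by at most $Ln_j/\Lambda$ in total.
2. Replace the $j$th twirled register by $\mathsf{MM}$. By Lemma 3.2, this costs at most $\alpha/4k$.
3. Replace the copies of $\sigma_j$ by copies of $\mu_j$. This again costs at most $Ln_j/\Lambda$.

The total advantage is at most $\alpha/2$, so (8) must fail. Since $\sum_j\ell_j\le L(M-\sum_j\tilde H_j+\gamma)$, we conclude that
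$$\sum_j\tilde H_j\le\mathbb E\,H(\omega)+\Delta+\gamma.\tag{9}$$

Conditional entropy is concave, so the minimax theorem gives
$$\tilde H_j=\min_{E\in\mathcal E_j}\{\Lambda\mathrm{Tr}\,E\mu_j+b(E)\},\qquad b(E):=\max_\sigma\{H(C_j|C_{<j})_\sigma-\Lambda\mathrm{Tr}\,E\sigma\}.$$
By construction, $\Lambda E+b(E)I$ is a score, and $|b(E)|\le\Lambda+M$.

Let $\mathcal K$ be the set of tuples of scores $G_j=\Lambda E_j+b_jI$ with $E_j\in\mathcal E_j$ and $|b_j|\le\Lambda+M$. It is compact, convex, and independent of the distribution. By the chain rule for entropy,
$$\sum_j\mathrm{reg}(G_j,\omega)=\sum_j\mathrm{Tr}\,G_j\omega-H(\omega).$$
Thus (9) says that for every distribution, some tuple in $\mathcal K$ has expected total regret at most $\Delta+\gamma$. This quantity is affine in both the distribution and the tuple. A second application of the minimax theorem gives one tuple that works for every $\omega$. Its cost is bounded by Lemma 3.3(a). ∎

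## 6 Worst-Case Universal Quantum Inductive Inference

**Theorem 6.1.** *The following are equivalent.*

- *(a) Universal distinguishers exist.*
- *(b) Worst-case inference has efficient learners with round complexity $s\cdot\mathrm{poly}(n,\epsilon^{-1},\delta^{-1})$.*
- *(c) Statement (b) holds for $n=1$ and identity instruments.*

**Theorem 6.2.** *Suppose that time-bounded quantum Kolmogorov complexity is easy on average. Then for all $n,m,s,t,\epsilon$ there is a learner of size $\mathrm{poly}(n,m,t,\epsilon^{-1})$ with the following guarantee. On every worst-case instance, the expected number of rounds with error greater than $\epsilon$ is at most $s\cdot\mathrm{poly}(n/\epsilon)$.*

### 6.1 Constructing the Learner

Fix $n,m,s,t,\epsilon$. The *transcript* $\varrho$ of an instance is the state of $\mathsf X_1\mathsf R_1\cdots\mathsf X_m\mathsf R_m$ after all instruments have been applied. Call its qubits $A_1,\dots,A_{2nm}$.

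Apply Theorem 4.1 with accuracy $\epsilon/4n$ and a fixed $O(1)$-filter. This gives $\theta$ and $J$ channels $\mathcal N_v$, where $J,\theta^{-1}\le\mathrm{poly}(n/\epsilon)$. Let $U_v:A\to CE$ be an isometric dilation of $\mathcal N_v$, where $E$ has three qubits.

Let $\mathcal F_v$ be the set of states obtained by applying $U_v$ to every qubit of a transcript. These are states on $C_1E_1C_2E_2\cdots$, with $10nm$ qubits in total.

**Lemma 6.3.** *Suppose that for each $v$ there are scores of cost $S$, one for each $C_j$ given the preceding registers, whose regrets sum to at most $\Delta'$ on every state of $\mathcal F_v$. Then some learner of size $\mathrm{poly}(S,n,m,\epsilon^{-1})$ has error greater than $\epsilon$ in at most $J\Delta'/\theta^2$ rounds in expectation, on every instance.*

*Proof.* Conjugate the $j$th score by $U_v^{\otimes(j-1)}$. Isometries on the conditioning system preserve conditional entropy. So we obtain a score $G_{j,v}$ for $C|A_{<j}$ with the same regret.

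Theorem 4.1 turns $(G_{j,v})_v$ into a circuit $\mathcal R_j:A_{<j}\to A_{\le j}$. At round $i$, the learner applies these circuits for the $2n$ qubits of $\mathsf X_i\mathsf R_i$, in order, and discards $\mathsf X_{<i}$.

Let $\varrho^h$ be the transcript conditioned on $h=x_{<i}$. Put
$$e(i,h)=\sum_{j\text{ in round }i}\ \sum_v\mathrm{reg}\big(G_{j,v},\mathcal N_v(\varrho^h_{\le j})\big).$$
By (2), $\sum_i\mathbb E_h\,e(i,h)\le J\Delta'$.

If $e(i,h)<\theta^2$, then each $\mathcal R_j$ in the round maps $\varrho^h_{<j}$ to within $\epsilon/2n$ of $\varrho^h_{\le j}$. By the triangle inequality and data processing, the error of the round is then at most $\epsilon$. Markov's inequality finishes the proof. ∎

In the next two proofs, $\gamma=1$, $\alpha=1/5$, and $L$ is a sufficiently large polynomial in all the parameters. The twirled states have $N=3LM$ qubits. We compile the isometries $U_v$ so that the total preparation error is at most $10^{-4}$.

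*Proof of Theorem 6.2.* Purify the states of $\mathcal F_v$ by keeping all discarded qubits in one final register, padded to a common length. Let $M$ be the total number of qubits, and set $\Delta=s+3$.

For any distribution and any $\vec\ell$ satisfying (8), the twirled state is a mixture of pure states. Each of them is specified by the following data:

- $L$ instance programs, using $L(s+1)$ bits;
- the strings $z$ of the twirls, using $2LM$ bits;
- the strings $y$ of the twirls, using at most $L(M-s-3)$ bits;
- $\vec\ell$, $v$, and the parameters, using $O(M\log L)$ bits.

The total is $N-2L+O(M\log L)\le N-\sqrt N$, and the preparation circuit is printed in polynomial time. So the test of Definition 3.6 has advantage at least $1/5$ on the mixture. Theorem 5.1 gives total regret at most $s+4$. Regrets are nonnegative, so Lemma 6.3 applies with $\Delta'=s+4$. ∎

*Proof of Theorem 6.1, (a)⇒(b).* We use $\mathcal F_v$ itself, so $M=10nm$. Set
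$$\eta=\frac{\delta\theta^2}{60nJ},\qquad\Delta=3\eta M+1 .$$
Assume $m\ge(s+3)\eta^{-c}+4J/(\delta\theta^2)$. This bound has the required form.

Fix a distribution on $\mathcal F_v$ and a vector $\vec\ell$ satisfying (8). The twirled state is the average of $\mathrm{Tw}_{\vec\ell}(\omega_1\otimes\cdots\otimes\omega_L)$ over independent draws $\omega_1,\dots,\omega_L$. Each of these states has a program of length $s'\le L(s+2)$ and polynomial running time $t'$. Moreover, $s'+\log t'\le L(s+3)\le\eta^cN$.

We show that most of them are deficient. Draw $\omega$, and then draw an eigenvalue $p$ of $\omega$ with probability $p$. The variable $-\log p$ has mean $\bar H=\mathbb E\,H(\omega)$ and variance $O(M^2)$. By the inequalities of Chebyshev and Markov, with probability at least $0.99$ the product $\omega_1\otimes\cdots\otimes\omega_L$ has weight at least $1-10^{-4}$ on a subspace of dimension at most $2^{L(\bar H+1)}$.

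Its twirl then has at least that weight on a subspace of dimension at most
$$2^{2LM+\sum_j\ell_j+L(\bar H+1)}\le2^{N-L(\Delta-1)}=2^{(1-\eta)N}.$$
So the universal distinguisher has advantage at least $0.99(1/4-10^{-4})-0.01\ge1/5$ on the average.

Theorem 5.1 gives total regret at most $3\eta M+2$. By Lemma 6.3, the expected number of inaccurate rounds is at most $J(3\eta M+2)/\theta^2\le\delta m$. ∎

### 6.2 Constructing the Distinguisher

Let $\{\xi_y\}_{y\in\{0,1\}^\ell}$ be states on a common register, and let $2^b\ge100\ell$. For a key $\kappa=(\kappa_0,\kappa_1)\in\mathbb F_{2^b}^2$, define the Wegman–Carter tag [WC81]
$$\mathrm{tag}_\kappa(y)=\kappa_0+\sum_{j=1}^\ell y_j\kappa_1^j .$$
The *authenticated source* is
$$\Sigma_\kappa:=\mathbb E_y\ \xi_y\otimes|\mathrm{tag}_\kappa(y)\rangle\langle\mathrm{tag}_\kappa(y)|\otimes|y\rangle\langle y| .$$
It is presented one qubit per round, with identity instruments. Let $m$ be its length.

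**Lemma 6.4.** *Suppose that some measurement recovers a uniform $y$ from $\xi_y$ with probability at least $0.99$. Suppose also that a learner has error at most $0.01$ on $\Sigma_\kappa$, except with probability $\ell/100m$ over a uniform key and round.*

*Choose $y$ and $i\in[\ell]$ uniformly. Run the learner on $\xi_y$, a uniform $b$-bit string, and $y_{<i}$. Then measuring its last output qubit gives $y_i$ with probability at least $0.96$.*

*Proof.* For a uniform key, the tag is uniform and independent of $(y,\kappa_1)$. So we may regard the uniform string as $\mathrm{tag}_\kappa(y)$.

Consider the following check on the output, which need not be efficient. Apply the decoding measurement to the first register, obtaining $y'$. Measure the tag and the last qubit. Accept if they equal $\mathrm{tag}_\kappa(y')$ and $y'_i$.

The true prefix passes with probability at least $0.99$. The learner is inaccurate with probability at most $0.01$ on the last $\ell$ rounds. Hence its output passes with probability at least $0.97$.

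The value $y$, the input tag, and all measurement results are jointly independent of $\kappa_1$. Passing with $y'\ne y$ requires $\sum_j(y'_j-y_j)\kappa_1^j$ to equal the difference of the two tags. This has probability at most $\ell/2^b\le0.01$. Whenever the check passes with $y'=y$, the last qubit equals $y_i$. ∎

*Proof of Theorem 6.1, (b)⇒(c)⇒(a).* The first implication is trivial. For the second, let $c$ be a large constant and let $N,s,t,\eta$ be as in Definition 3.5. Then $\eta N\ge2^{c-1}$. Put $\ell=\lfloor\eta N/2\rfloor$ and $b=\lceil\log100\ell\rceil$.

For an $\eta$-deficient $\rho\in\mathcal C_N[s,t]$, define
$$\xi_y=\mathbb E_z\,|z\rangle\langle z|\otimes P_{zy}\rho P_{zy}^\dagger .$$
Let $\Pi$ project onto the subspace that witnesses deficiency. Given $z$, decode with the square-root measurement of the projectors $P_{zy}\Pi P_{zy}^\dagger$.

By the Hayashi–Nagaoka inequality [HN03], the decoding error is at most twice the probability that the correct projector rejects, plus four times the sum of the acceptance probabilities of the others. For $y'\ne y$, the element $z(y-y')$ is uniform. So the error is at most $0.002+4\cdot2^{\ell-\eta N}\le0.01$.

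The source $\Sigma_\kappa$ has between $3N$ and $5N$ rounds, description length $O(s+\log t)$, and running time $\mathrm{poly}(t)$. Lemma 6.4 needs $\epsilon=0.01$ and $\delta=\Theta(\eta)$. For these values, the learner in (c) requires $(s+\log t)\cdot\mathrm{poly}(1/\eta)$ rounds. This is at most $N$ when $c$ is large.

The distinguisher chooses $z$, $y$, and $i$, and forms $\xi_y$ from its input. It runs the experiment of Lemma 6.4 and accepts if the result is $y_i$. It accepts every $\rho$ as above with probability at least $0.96$. On input $\mathsf{MM}$, the learner's view is independent of $y_i$, so it accepts with probability $1/2$. ∎

## 7 Average-Case Universal Quantum Inductive Inference

**Theorem 7.1.** *The following are equivalent.*

- *(a) Infinitely-often EFI pairs do not exist.*
- *(b) For every $g=\omega(1)$, average-case inference has efficient learners with round complexity $16(s+g(\lambda))p^2q$.*
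- *(c) Average-case inference has efficient learners with some polynomial round complexity.*

### 7.1 Composing Recovery Maps

The triangle inequality in Lemma 6.3 loses a factor that depends on $n$. In the average case we avoid this loss by correlating the rotations of successive recovery maps.

**Lemma 7.2.** *For $j\in[k]$, let $\nu_j>0$ be a state on $BA_{\le j}$, and let $G_{\nu_j}$ be its score for $A_j|BA_{<j}$. Let $b_j\in[-\frac12,\frac12]$, and define $\tau_j(u)$ by $\tanh(\pi\tau_j)=u+b_j$. Then every state $\rho$ on $BA_{\le k}$ satisfies*
$$\int_{-1/4}^{1/4}\mathrm{TD}\big(\rho,\ \mathcal R_{\nu_k}^{\tau_k(u)}\cdots\mathcal R_{\nu_1}^{\tau_1(u)}(\rho_B)\big)^2du\le2\sum_j\mathrm{reg}(G_{\nu_j},\rho).$$

*Proof.* By continuity, assume $\rho>0$. Let $\rho_j$ be its marginal on $BA_{\le j}$, and let $\bar\nu_j=\mathrm{Tr}_{A_j}\nu_j$. For $0\le\mathrm{Re}\,z\le1/2$, define
$$\Phi_j(z)Y:=\nu_j^z\,\bar\nu_j^{-z}\,(Y\otimes I_{A_j})\,\rho_{j-1}^{z-1/2}\rho_j^{1/2-z}.$$
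On both boundary lines, this is an isometry for the Hilbert–Schmidt norm. By the three-lines theorem it is a contraction throughout the strip. Hence
$$\varphi(z_1,\dots,z_k):=\mathrm{Tr}\big[\rho^{1/2}\,\Phi_k(z_k)\cdots\Phi_1(z_1)\rho_B^{1/2}\big]$$
is analytic and has modulus at most $1$.

The isometry $\Phi_j(0)$ sends $\rho_{j-1}^{1/2}$ to $\rho_j^{1/2}$. It follows that $\varphi(0)=1$ and $\partial_j\varphi(0)=-(\ln2)\,\mathrm{reg}(G_{\nu_j},\rho)$.

When every $z_j=1/2+i\tau_j$, the operator $Y=\Phi_k\cdots\Phi_1\rho_B^{1/2}$ has $YY^\dagger$ equal to the recovered state. So $Y$ and $\rho^{1/2}$ are purifications of the two states with overlap $\varphi$. This gives $\mathrm{TD}^2\le1-|\varphi|^2\le-2\ln|\varphi|$.

The function $\cot(\pi z)$ maps the open strip conformally onto the right half-plane, and it sends $1/2+i\tau$ to $-i\tanh(\pi\tau)$. Let $z(\cdot)$ be its inverse, and put
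$$f(x)=\varphi\big(z(x-ib_1),\dots,z(x-ib_k)\big).$$
If $e$ is the sum of the regrets, then $f(x)=1-e\ln2/(\pi x)+O(x^{-2})$ as $x\to+\infty$. Since $|f|\le1$, the Poisson inequality gives
$$\ln|f(x)|\le\frac1\pi\int_{-1/4}^{1/4}\frac{x}{x^2+u^2}\ln|f(-iu)|\,du .$$
Multiply by $\pi x$ and let $x\to\infty$. We obtain $\int_{-1/4}^{1/4}-\ln|f(-iu)|\,du\le e\ln2$, which proves the lemma. ∎

### 7.2 Proof of Theorem 7.1

Clearly (b) implies (c).

**(c)⇒(a).** Let $\xi_0,\xi_1$ be a uniformly preparable pair on $k=\mathrm{poly}(\lambda)$ qubits, at trace distance $1-\mathrm{negl}(\lambda)$. Let $r$ be the round complexity in (c). Set
$$b=\lambda,\quad s=3\lambda,\quad p=100,\quad q=100(k+2),\quad\ell=\lambda+r(\lambda,s,p,q).$$
Put $\xi_y=\bigotimes_{j\le\ell}\xi_{y_j}$. These states are decodable with negligible error. Let $\mathcal G$ choose a uniform key $\kappa$ and output a program for $\Sigma_\kappa$.

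Since $\ell\le m\le\ell(k+2)$, Lemma 6.4 applies for all large $\lambda$. Given $\xi_d$ for a uniform bit $d$, place it at a uniform position $i$ and prepare the other positions directly. The learner then reveals $d$ with probability at least $0.96$. So the pair is not an infinitely-often EFI pair. This distinguisher is uniform if the learner is.

**(a)⇒(b).** We build scores of very small regret for a mixture of all samplers, and then apply Lemma 7.2.

*The reference state.* Extend transcripts by writing the description of $\mathcal I_i$ before $\mathsf X_i\mathsf R_i$. Pad descriptions and outcomes to common lengths, and let $k$ be the number of qubits in $\mathsf X_i\mathsf R_i$.

Define $\mu$ as follows. For each $d\in[\lambda]$, with probability $2^{-d-1}$, run the $d$th quantum algorithm for $t'$ steps and prepare the resulting transcript. With the remaining probability, or if the instance is malformed, output $\mathsf{MM}$. Then $\mu>0$, and it is uniformly preparable. Let $\mu_j$ be its marginal on the first $j$ qubits.

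*The filters.* Put $\zeta=(\lambda kpq)^{-4}$, and let $\Lambda=O(\log(1/\zeta))$ be a sufficiently large integer. For $|u|\le1/4$, define
$$a_u(\tau)\propto\frac{(1-y^{2\Lambda})\,e^{-\Lambda(y-u)^2}}{\cosh(\pi\tau)},\qquad y=\tanh(\pi\tau).$$
On the strip $|\mathrm{Im}\,\tau|\le1/4$, we have $|y|\le1$ and $|1-y^{2\Lambda}|\le\Lambda|\cosh(\pi\tau)|^{-2}$. So $a_u$ is a $Q$-filter with $Q=e^{O(\Lambda)}=\mathrm{poly}(\lambda)$.

Under $|a_u|^2d\tau$, the variable $y$ has density proportional to $(1-y^{2\Lambda})^2e^{-2\Lambda(y-u)^2}$. Its law is therefore within $\zeta$ of that of $u+b$, where $b$ has density proportional to $e^{-2\Lambda b^2}$ on $[-\frac12,\frac12]$.

Take $\theta$ and the channels $\mathcal N_v$ from Theorem 4.1, for accuracy $\zeta$ and this $Q$.

*The scores.* For each $v$ and each qubit $j$ to be predicted, take a uniformly preparable purification of $\mathcal N_v(\mu_j)$. It has three registers: $A_{<j}$, $C$, and the purifying register. We apply Theorem 5.1 to this single state, with $\Delta=\gamma=\theta^2/3$ and $L=\lceil c_0(3M/\gamma)^2\lambda\rceil$.

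To verify its hypothesis, list the twirled states $\chi_1,\chi_2,\dots$ for all $j$, all $v$, and all $(\ell_1,\ell_2,\ell_3)$ satisfying (8). The list has polynomial length. Each member has rank at most a $2^{-L\Delta}\le2^{-\lambda}$ fraction of its dimension, so it is almost orthogonal to $\mathsf{MM}$.

For a bit $d$, prepare $\Xi_d$ as follows. Choose uniform bits $d_1,d_2,\dots$ with parity $d$. In position $l$, output $\chi_l$ if $d_l=1$ and $\mathsf{MM}$ otherwise. The states $\Xi_0,\Xi_1$ are uniformly preparable up to negligible error, and their distance is $1-\mathrm{negl}(\lambda)$.

By (a), polynomial-size circuits distinguish them with some advantage $\alpha\ge1/\mathrm{poly}(\lambda)$ for all large $\lambda$. By preparing the other positions and correcting for their parity, we distinguish each $\chi_l$ from $\mathsf{MM}$ with the same advantage. For large $\lambda$ we have $\log(6/\alpha)\le\lambda$. So Theorem 5.1 gives scores of polynomial cost with regret below $\theta^2$ on every $\mathcal N_v(\mu_j)$.

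*The learner.* At round $i$, choose $u\in[-\frac14,\frac14]$ uniformly. For each qubit $j$ of $\mathsf X_i\mathsf R_i$, in order, apply the circuit of Theorem 4.1 with filter $a_u$.

For the analysis, the *ideal learner* applies $\mathcal R^{[a_u]}_{\nu_j}$ instead, where $\nu_j=(1-\zeta)\mu_j+\zeta\mu_{j-1}\otimes I/2$.

Run the ideal learner on any extension of the appropriate prefix of $\mu$. Before step $j$, its marginal is within $k\zeta$ of $\mu_{j-1}$. By Uhlmann's theorem, its joint state is within $O(\sqrt{k\zeta})$ of an extension of $\mu_{j-1}$. By item 2 of Theorem 4.1 and a hybrid argument, the outputs of the two learners differ by $O(k\sqrt{k\zeta})$.

Now use the extension that classically records the sampler, the program $T$, and the history $h=(\mathcal I_{\le i},x_{<i})$. A fixed sampler $\mathcal G$ has constant weight in $\mu$. So on its instances, the expected distance between the two outputs is $O_{\mathcal G}(k\sqrt{k\zeta})$.

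*The error.* Let $\varrho^T$ and $\varrho^{T,h}$ be the transcript of $\mathcal G$ conditioned on $T$ and on $(T,h)$. Since $\nu_j\ge(1-\zeta)\mu_j$ and the two states have the same marginal on $A_{<j}$, we have $G_{\nu_j}\le G_{\mu_j}+2\zeta I$. By Lemma 7.2 and convexity, the squared error of the ideal learner at round $i$ is at most
$$4\sum_{j\text{ in }\mathsf X_i\mathsf R_i}\mathrm{reg}(G_{\mu_j},\varrho^{T,h})+O(k\zeta).$$

By (1) and (2), these regrets, averaged over $h$ and summed over all rounds, total at most $D(\varrho^T\|\mu)$. For large $\lambda$ we have $\mu\ge\Omega_{\mathcal G}(1)\Pr[T]\,\varrho^T$. The entropy of $T$ is at most $s+1$, so $\mathbb E_T\,D(\varrho^T\|\mu)\le s+O_{\mathcal G}(1)$.

At a uniform round, the expected squared error of the actual learner is therefore at most
$$\frac{8(s+O_{\mathcal G}(1))}{m}+O_{\mathcal G}\big(k\sqrt{k\zeta}\big).$$
If $m\ge16(s+g(\lambda))p^2q$, this is at most $1/(p^2q)$ for all large $\lambda$. Markov's inequality gives (b). ∎
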